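\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{A sharp multivariate Berry--Esseen theorem for the Ewens--Pitman random partition in the large-$\theta$ regime via a conditioning approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
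Let $\K_{d,n}=(K_n,K_{1,n},\dots,K_{d,n})^T$ record the number of blocks, and the numbers of blocks of sizes $1,\dots,d$, in an Ewens--Pitman partition of $\{1,\dots,n\}$ with parameters $\alpha$ and $\theta$. Bercu, Contardi, Dolera and Favaro gave a central limit theorem for this vector when $d$ is fixed and $\theta=\lambda n$. For each fixed $\alpha\in[0,1)$, we determine the distance over convex sets between $\K_{d,n}$ and an explicit Gaussian vector, up to constants depending only on $\alpha$, for all $n,d\ge1$ and all $\theta>0$. This gives a necessary and sufficient condition for that Gaussian approximation, and under the same condition we prove a local limit theorem in $\ell^1$. For $\theta=\lambda n$ the distance has order $\min\{1,(d^{1+\alpha}(1+\lambda)^d/n)^{1/2}\}$. For fixed $d$ it tends to zero exactly when $\theta\to\infty$ and $\theta=o(n^{(d+2)/(d+1)})$. The proof combines a conditional construction of the partition with an Edgeworth expansion that is uniform in the dimension.
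\end{abstract}

\tableofcontents

\section{Introduction}

Pitman \cite{Pit95} extended the sampling formula of Ewens \cite{Ewe72} to a family of random partitions of $\{1,\dots,n\}$ indexed by $\alpha\in[0,1)$ and $\theta>-\alpha$. We take $\theta>0$ throughout. Write $K_{r,n}$ for the number of blocks of size $r$, and $K_n=\sum_rK_{r,n}$. For nonnegative integers $k_r$ with $\sum_r rk_r=n$ and $\sum_rk_r=k$, the model prescribes
\begin{equation}\label{psf}
P[K_{r,n}=k_r,\ r\ge1]=n!\,\frac{(\theta)_{(k,\alpha)\uparrow}}{(\theta)_{n\uparrow}}\prod_{r\ge1}\frac{w_r^{k_r}}{k_r!},
\qquad w_r=\frac{(1-\alpha)_{(r-1)\uparrow}}{r!}.
\end{equation}
Here $(x)_{(k,a)\uparrow}=x(x+a)\cdots(x+(k-1)a)$ and $(x)_{k\uparrow}=(x)_{(k,1)\uparrow}$. The standard account is \cite[Chapter 3]{Pit06}.

When $\theta$ is fixed, the leading fluctuations of the counts $K_{r,n}$ are not Gaussian. For $\alpha=0$ the counts converge in law to independent Poisson variables with means $\theta/r$ \cite{ABT92}. For $\alpha>0$, almost surely $n^{-\alpha}K_n\to S_{\alpha,\theta}$ and $n^{-\alpha}K_{r,n}\to\alpha w_rS_{\alpha,\theta}$, where $S_{\alpha,\theta}$ is a nondegenerate positive random variable \cite[Chapter 3]{Pit06}.

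Large values of $\theta$ change this picture. Bercu, Contardi, Dolera and Favaro \cite[Theorem 1.1]{BCDF} consider
\[
\K_{d,n}=(K_n,K_{1,n},\dots,K_{d,n})^T
\]
with $d$ fixed and $\theta=\lambda n$. They give an expansion of the mean, a strong law, and a central limit theorem (CLT) with deterministic centering. Their CLT leaves three questions: how fast the convergence is, how quickly $d$ may grow, and which other sequences $\theta=\theta_n$ are allowed. We answer all three by one two-sided estimate. The expansion of the mean and the strong law are not revisited.

\subsection{Main result}

Put
\begin{equation}\label{mu}
q=\frac{n}{n+\theta},\qquad L=\frac1{1-q}=1+\frac n\theta,\qquad \mu_r=\theta L^\alpha w_rq^r\quad(r\ge1),
\end{equation}
and define
\begin{equation}\label{Delta}
\Delta=\Delta(n,\theta,d)=\Bigg(\frac d\theta+\sum_{r=1}^{d+2}\frac1{\mu_r}\Bigg)^{1/2}.
\end{equation}
Let $\W\sim\mathcal N(\mathbf M,\Sigma)$, with $\mathbf M$ and $\Sigma$ given in \eqref{mean} and \eqref{cov} below. By Lemma \ref{gauss}, $\Sigma$ is always positive definite, so $\W$ has a density $p_{\W}$. We measure the error of the Gaussian approximation by
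\[
\rho=\rho(n,\theta,d)=\sup_A\big|P[\K_{d,n}\in A]-P[\W\in A]\big|,
\]
where $A$ ranges over the convex Borel subsets of $\R^{d+1}$.

\begin{thm}\label{main}
Fix $\alpha\in[0,1)$. There are constants $c,C\in(0,\infty)$, depending only on $\alpha$, such that the following statements hold for all integers $n,d\ge1$ and all $\theta>0$.
\begin{itemize}
\item[i)] (Local limit theorem) If $\Delta\le1$, then
\begin{equation}\label{llt}
\sum_{x\in\Z^{d+1}}\big|P[\K_{d,n}=x]-p_{\W}(x)\big|\le C\Delta .
\end{equation}
\item[ii)] (Berry--Esseen bound)
\begin{equation}\label{upper}
\rho\le C\min\{1,\Delta\}.
\end{equation}
\item[iii)] (Matching lower bound)
\begin{equation}\label{lower}
\rho\ge c\min\{1,\Delta\}.
\end{equation}
\end{itemize}
In particular, along any sequence of triples $(n,\theta,d)$, we have $\rho\to0$ if and only if $\Delta\to0$.
\end{thm}

The sum in \eqref{Delta} runs up to $d+2$, although only sizes up to $d$ are listed in $\K_{d,n}$. The reason is that $\K_{d,n}$ determines $\sum_r(r-d-1)_+K_{r,n}$, which vanishes unless some block has size at least $d+2$. The term $d/\theta$ matters only when $\alpha>0$. It arises because the fluctuations of $K_n$ rescale the conditional variances of all $d$ counts at once. Up to constants depending only on $\alpha$,
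\begin{equation}\label{order}
\Delta^2\asymp\frac d\theta+\frac{\min\{d,L\}\,d^{1+\alpha}}{\theta L^\alpha q^{d+2}} .
\end{equation}

We now give the parameters of $\W$, with coordinates indexed by $0,\dots,d$. The mean is
\begin{equation}\label{mean}
\mathbf M=(\mu_0,\mu_1,\dots,\mu_d)^T,\qquad
\mu_0=\begin{cases}\theta(L^\alpha-1)/\alpha&\text{if }\alpha\in(0,1),\\ \theta\log L&\text{if }\alpha=0.\end{cases}
\end{equation}
For $1\le r,s\le d$, the covariances are
\begin{equation}\label{cov}
\begin{aligned}
\Sigma_{00}&=\mu_0L^\alpha-nL^{2\alpha-1},\qquad
\Sigma_{0r}=\Sigma_{r0}=\mu_rL^{\alpha-1}\Big(L-r-\frac{\alpha n}\theta\Big),\\
\Sigma_{rs}&=\mu_r\delta_{rs}+\mu_r\mu_s\Big[\frac\alpha\theta-\frac1{nL}\Big(r+\frac{\alpha n}\theta\Big)\Big(s+\frac{\alpha n}\theta\Big)\Big].
\end{aligned}
\end{equation}

\begin{remark}
For $\theta=\lambda n$, the vector $\mathbf M$ is the centering used in \cite{BCDF}, and $\Sigma/n$ does not depend on $n$. However, $\Sigma/n$ differs from the matrix printed in \cite[Equation (14)]{BCDF}. For instance, at $\alpha=0$ we obtain $\Sigma_{00}/n=\lambda\log(1+1/\lambda)-\lambda/(1+\lambda)$, as in \cite[Theorem 1.2]{CDF}, while the printed entry lacks the factor $\lambda$. Also, the last step of the martingale argument in \cite{BCDF} replaces a random compensator by a deterministic vector using a law of large numbers, which does not control it at scale $\sqrt n$. No result of \cite{BCDF} is used here.
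\end{remark}

The first corollary stays in the regime of \cite{BCDF}. It gives the exact order of the error and the exact range of dimensions.

\begin{cor}\label{cor1}
Let $\theta=\lambda n$, with $\alpha\in[0,1)$ and $\lambda>0$ fixed. Uniformly in $n$ and $d$,
\[
\rho\asymp\min\Big\{1,\sqrt{d^{1+\alpha}(1+\lambda)^d/n}\Big\}.
\]
Thus $\rho\asymp n^{-1/2}$ for fixed $d$. For $d=d_n$, we have $\rho\to0$ if and only if
\[
d_n\log(1+\lambda)-\log n+(1+\alpha)\log\log n\to-\infty .
\]
\end{cor}

The second corollary keeps $d$ fixed and leaves $\theta$ free.

\begin{cor}\label{cor2}
Fix $\alpha\in[0,1)$ and $d\ge1$. Uniformly in $n$ and $\theta>0$,
\[
\rho\asymp\min\Big\{1,\sqrt{1/\theta+\theta^{d+1}/n^{d+2}}\Big\}.
\]
For $\theta=\theta_n$, the vector $\Sigma^{-1/2}(\K_{d,n}-\mathbf M)$ converges in law to a standard Gaussian vector if and only if $\theta_n\to\infty$ and $\theta_n=o(n^{(d+2)/(d+1)})$.
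\end{cor}

When $\theta$ is a sublinear power of $n$, the dimension may grow polynomially.

\begin{cor}\label{cor3}
Let $\theta=n^\beta$ and $d=d_n$, with $\alpha\in[0,1)$ and $\beta\in(0,1)$ fixed. Then $\rho\to0$ if and only if
\[
\begin{cases}
d_n=o(n^\beta)&\text{for }\beta\le\frac{\alpha}{1+2\alpha},\\[2pt]
d_n=o\big(n^{(\alpha+\beta-\alpha\beta)/(2+\alpha)}\big)&\text{for }\frac{\alpha}{1+2\alpha}<\beta\le\frac23,\\[2pt]
d_n\log(1+n^{\beta-1})-(3\beta-2)\log n+(1+\alpha)\log\log n\to-\infty&\text{for }\beta>\frac23 .
\end{cases}
\]
\end{cor}

\subsection{Related work}

The closest result is \cite[Theorem 1.1]{BCDF}. Much of the earlier work with growing $\theta$ concerns $K_n$ alone. For $\alpha=0$, Feng \cite{Fen07} obtained large deviations. Tsukuda proved a CLT for a wide range of sequences $\theta_n$ \cite{Tsu17}, gave error bounds for it \cite{TsuBE}, and studied Poisson approximations, also for the small counts \cite{TsuPoi}. For $\alpha\in[0,1)$ and $\theta=\lambda n$, the CLT for $K_n$ is due to Contardi, Dolera and Favaro \cite{CDF}. Ribeiro \cite{Rib} gave a martingale proof with Berry--Esseen bounds, of order $n^{-1/2}$ when $\alpha=0$. First-order asymptotics of the $K_{r,n}$ appear in \cite{BeF} for $\theta=\lambda n$ and in \cite{ABF} for $\theta=\lambda n^\beta$. For fixed $\theta$ and $\alpha>0$, fluctuation theorems with random centering or normalization are proved in \cite{BF24,BF26,Wan}.

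Several of our tools are classical. Conditioning on the total size, with a tilting parameter that matches the mean, is the method described by Arratia and Tavar\'e \cite{AT94}. Lemma \ref{exact} is an instance of Kolchin's representation of Gibbs partitions \cite[Chapter 1]{Pit06}; see \cite{DF21} for related constructions. The mixture of geometric laws used in Appendix \ref{apptail} is a known property of Sibuya's weights \cite{Sib79}. Carter \cite{Car02} and Ouimet \cite{Oui} compare multinomial and Gaussian laws through Stirling's formula and uniform jittering, and we follow this idea. Discrete normal approximation in total variation is developed in \cite{BLX}. For convex-set bounds for sums of independent vectors, including the standard lattice argument for lower bounds, see \cite{Ben03,Zhi}.

\subsection{Organization of the paper}

Theorem \ref{main} is proved in Section \ref{s2}. Three auxiliary lemmas are proved in Appendices \ref{appround}, \ref{appstir} and \ref{apptail}. Appendix \ref{appcor} derives \eqref{order} and the corollaries.

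\section{Proof of Theorem \ref{main}}\label{s2}

We factor the law of $\K=\K_{d,n}$ and the density of $\W$ in the same way, and compare them factor by factor. This gives an Edgeworth expansion with a cubic correction of size at most a constant times $\Delta$. The upper bounds follow from it. For the lower bound, we show that convex sets detect either the lattice or the cubic correction.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and positive constants denoted by $c$, depend only on $\alpha$. We write $\phi$ and $\Phi$ for the density and distribution function of a standard Gaussian variable $G$, and $H(t)=t^3-3t$. We use two Poincar\'e inequalities, valid in every dimension: $\Var f\le\E|\nabla f|^2$ for the standard Gaussian law, and $\Var f\le\pi^{-2}\E|\nabla f|^2$ for the uniform law on a unit cube.

\subsection{Conditional construction of the partition}

From \eqref{mu} and $w_r\asymp r^{-1-\alpha}$ we have, for $r\ge1$,
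\begin{equation}\label{ratio}
\frac{(1-\alpha)q}{2}\le\frac{\mu_{r+1}}{\mu_r}\le q,\qquad \mu_r\le\theta L^\alpha,\qquad \mu_r\asymp\theta L^\alpha r^{-1-\alpha}q^r .
\end{equation}
The series $\sum_rw_rx^r$ has derivative $(1-x)^{\alpha-1}$. Hence
\begin{equation}\label{sums}
\sum_{r\ge1}\mu_r=\mu_0,\qquad\sum_{r\ge1}r\mu_r=n,\qquad\sum_{r\ge1}r^2\mu_r+\frac{\alpha n^2}\theta=nL,\qquad1+\frac{\alpha\mu_0}\theta=L^\alpha .
\end{equation}

We group all sizes above $d$ into one class $*$. Let $I=\{1,\dots,d,*\}$ and $\mu_*=\sum_{r>d}\mu_r$. For $x=(x_0,\dots,x_d)$, put $x_*=x_0-x_1-\dots-x_d$. Let $J$ have law $P[J=r]=\mu_r/\mu_*$, $r>d$, and let $S_k$ be a sum of $k$ independent copies of $J$. Set
\[
a_r=r\ \ (1\le r\le d),\qquad a_*=\E J,\qquad v=\Var J,\qquad\tau^2=\mu_*v,\qquad\eps^2=\frac1{\mu_0}+\frac\alpha\theta .
\]
Since $n\ge\mu_0\ge\mu_r$ and $\mu_*\ge\mu_{d+1}$,
\begin{equation}\label{small}
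\frac1n+(d+1)\eps^2+\sum_{i\in I}\frac1{\mu_i}\lesssim\Delta^2 .
\end{equation}
Finally, let
\[
b_{\mu,\kappa}(k)=\frac{(1)_{(k,\kappa)\uparrow}}{k!}\,\mu^k(1+\kappa\mu)^{-k-1/\kappa}
\]
be the negative binomial law with mean $\mu$ and variance $\mu+\kappa\mu^2$. For $\kappa=0$ it is understood as the Poisson law.

\begin{lem}\label{exact}
If $x\in\Z^{d+1}$ and $x_i\ge0$ for all $i\in I$, then
\begin{equation}\label{pmf}
P[\K=x]=\frac1{b_{n,1/\theta}(n)}\cdot b_{\mu_0,\alpha/\theta}(x_0)\cdot x_0!\prod_{i\in I}\frac{(\mu_i/\mu_0)^{x_i}}{x_i!}\cdot P\Big[S_{x_*}=n-\sum_{r=1}^drx_r\Big].
\end{equation}
\end{lem}

\begin{proof}
By \eqref{mu} and \eqref{sums},
\[
b_{n,1/\theta}(n)=\frac{(\theta)_{n\uparrow}}{n!}\,q^nL^{-\theta},\qquad
b_{\mu_0,\alpha/\theta}(k)=\frac{(\theta)_{(k,\alpha)\uparrow}}{k!}\Big(\frac{\mu_0}{\theta L^\alpha}\Big)^kL^{-\theta}.
\]
So the probability in \eqref{psf} equals
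\[
\frac{b_{\mu_0,\alpha/\theta}(k)}{b_{n,1/\theta}(n)}\ k!\prod_{r\ge1}\frac{(\mu_r/\mu_0)^{k_r}}{k_r!}.
\]
Summing over $(k_r)_{r>d}$, with $k=x_0$ and $k_r=x_r$ for $r\le d$, gives \eqref{pmf}.
\end{proof}

\subsection{The Gaussian vector and its discretization}

To $x\in\R^{d+1}$ we attach $\xi(x)=(g,y,z)\in\R\times\R^I\times\R$, where
\begin{equation}\label{xi}
g=\frac{x_0-\mu_0}{\eps\mu_0},\qquad y_i=\frac{x_i-(1+\eps g)\mu_i}{\sqrt{\mu_i}},\qquad z=\frac1\tau\Big(n-\sum_{i\in I}a_ix_i\Big).
\end{equation}
Functions of $\xi$ will also be regarded as functions of $x$. By \eqref{sums}, the vectors
\[
\mathbf e=\Big(0,\big(\sqrt{\mu_i/\mu_0}\big)_{i\in I},0\Big),\qquad
\mathbf u=\frac1{\sqrt{nL}}\Big(n\eps,\big((a_i-n/\mu_0)\sqrt{\mu_i}\big)_{i\in I},\tau\Big)
\]
are orthonormal. The map $\xi$ is an affine bijection from $\R^{d+1}$ onto $\mathcal E=\{\mathbf e,\mathbf u\}^\perp$. Its inverse is given by $x_i=(1+\eps g)\mu_i+\sqrt{\mu_i}\,y_i$ and $x_0=\sum_{i\in I}x_i$.

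\begin{lem}\label{gauss}
The matrix $\Sigma$ is positive definite, $\xi(\W)$ is standard Gaussian on $\mathcal E$, and
\begin{equation}\label{dens}
p_{\W}(x)=\sqrt{2\pi nL}\cdot\frac{\phi(g)}{\eps\mu_0}\cdot\sqrt{2\pi\mu_0}\prod_{i\in I}\frac{\phi(y_i)}{\sqrt{\mu_i}}\cdot\frac{\phi(z)}\tau .
\end{equation}
If $(f_r)_{r\ge1}$ is a real sequence with $f_r=f_*$ for all $r>d$, then
\begin{equation}\label{var}
\Var\Big(\sum_{i\in I}f_iW_i\Big)=\min_{t\in\R}\Big\{\sum_{r\ge1}\mu_r(f_r-tr)^2+\frac\alpha\theta\Big(\sum_{r\ge1}\mu_r(f_r-tr)\Big)^2\Big\}.
\end{equation}
\end{lem}

\begin{proof}
Let $\xi^\circ=(g^\circ,y^\circ,z^\circ)$ be standard Gaussian on $\mathbf e^\perp$. Put $X_i=(1+\eps g^\circ)\mu_i+\sqrt{\mu_i}\,y_i^\circ$ for $i\in I$, and
\[
X_0=\sum_{i\in I}X_i=(1+\eps g^\circ)\mu_0,\qquad N=\sum_{i\in I}a_iX_i+\tau z^\circ=n+\sqrt{nL}\,\langle\mathbf u,\xi^\circ\rangle .
\]
For $i,j\in I$,
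\[
\Cov(X_i,X_j)=\mu_i\delta_{ij}+\frac\alpha\theta\mu_i\mu_j,\qquad\Cov(X_i,N)=\mu_i\Big(a_i+\frac{\alpha n}\theta\Big),\qquad\Var N=nL .
\]
By Gaussian regression and \eqref{sums}, the law of $(X_0,\dots,X_d)$ given $N=n$ has mean \eqref{mean} and covariance \eqref{cov}. Under this conditioning, $\xi^\circ$ is standard Gaussian on $\mathcal E$ and equals $\xi(X_0,\dots,X_d)$. This proves the first two assertions.

The four factors in \eqref{dens} are the reciprocal of the density of $N$ at $n$, the density of $X_0$, the density of $(X_1,\dots,X_d)$ given $X_0$, and the density at $n$ of $N$ given the $X_i$. For the third factor, note that given $X_0=x_0$ the $X_i$, $i\in I$, have the law of independent $\mathcal N(x_0\mu_i/\mu_0,\mu_i)$ variables conditioned to have sum $x_0$. Finally, the conditional variance of $\sum_If_iX_i$ is $\min_t\Var(\sum_If_iX_i-tN)$, which is \eqref{var}.
\end{proof}

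We discretize $\W$ in the coordinates
\[
h_r(x)=\sum_{s=1}^d\min\{r,s\}\,x_s+rx_*,\qquad r=1,\dots,d+1 .
\]
With $h_0=0$, we have $x_0=h_1$ and $x_r=2h_r-h_{r-1}-h_{r+1}$ for $1\le r\le d$. So $h$ is a linear bijection of $\Z^{d+1}$, and it preserves Lebesgue measure. We claim that, in the order of symmetric matrices,
\begin{equation}\label{dom}
\Cov(h(\W))\succeq\operatorname{Diag}(s_1^2,\dots,s_{d+1}^2),\qquad\text{where }s_r^2=\frac{\mu_{r+1}}{16},\quad\sum_{r=1}^{d+1}s_r^{-2}\le16\Delta^2 .
\end{equation}
Indeed, $\sum_rc_rh_r(\W)$ corresponds in \eqref{var} to $f_s=\sum_rc_r\min\{r,s\}$. For any $t$, the numbers $m_s=f_s-ts$ satisfy $m_0=0$ and $c_r=2m_r-m_{r-1}-m_{r+1}$. Thus $c_r^2\le4(m_{r-1}^2+2m_r^2+m_{r+1}^2)$. Since $(\mu_r)$ decreases, $\sum_r\mu_{r+1}c_r^2\le16\sum_{s\ge1}\mu_sm_s^2$, and \eqref{dom} follows.

Let $\Y\in\Z^{d+1}$ be the point for which each $h_r(\Y)$ is the integer nearest to $h_r(\W)$. By Lemma \ref{gauss} and \eqref{dom},
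\begin{equation}\label{disp}
|\xi(x+w)-\xi(x)|^2=w^T\Sigma^{-1}w\le\sum_{r=1}^{d+1}\frac{h_r(w)^2}{s_r^2},\qquad\text{so}\qquad|\xi(\Y)-\xi(\W)|\le2\Delta .
\end{equation}
Call a $C^2$ function $\psi$ of $\xi\in\R^{d+3}$ \emph{regular} if $|\psi|$, $|\nabla\psi|$ and the operator norm of its Hessian are at most $1$.

\begin{lem}\label{round}
If $\Delta\le1$, then:
\begin{enumerate}[(i)]
\item $\sum_{x\in\Z^{d+1}}|P[\Y=x]-p_{\W}(x)|\lesssim\Delta^2$;
\item $|\E\psi(\Y)-\E\psi(\W)|\lesssim\Delta^2$ for every regular $\psi$;
\item $|P[\Y\in A]-P[\W\in A]|\lesssim\Delta$ for every convex Borel set $A$.
\end{enumerate}
\end{lem}

The proof is in Appendix \ref{appround}.

\subsection{A key lemma}

Comparing \eqref{pmf} with \eqref{dens} requires two one-dimensional estimates, proved in Appendices \ref{appstir} and \ref{apptail}. Put $\ell=\min\{d,L\}\ge1$.

\begin{lem}\label{stir}
Let $\mu>0$, $\kappa\ge0$ and $s^2=\mu+\kappa\mu^2$. If $k=\mu+st$ is an integer with $|k-\mu|\le\mu/2$, then
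\[
\log\frac{s\,b_{\mu,\kappa}(k)}{\phi(t)}=\frac{1+2\kappa\mu}{6s}H(t)+O\big((\mu^{-1}+\kappa)(1+t^4)\big).
\]
\end{lem}

\begin{lem}\label{tail}
The number $\eta_*=\E(J-a_*)^3/(6v^{3/2}\sqrt{\mu_*})$ satisfies $\eta_*^2\lesssim\Delta^2/\ell$. If $\Delta$ is below a positive constant depending only on $\alpha$, then for all integers $k\in[\mu_*/2,2\mu_*]$ and $m=ka_*+w\sqrt{kv}$,
\[
\sqrt{kv}\,P[S_k=m]=\phi(w)\Big(1+\eta_*\sqrt{\mu_*/k}\,H(w)\Big)+O(\Delta^2).
\]
\end{lem}

Let $\eta_0=(1+2\alpha\mu_0/\theta)/(6\eps\mu_0)$, so that $0<\eta_0\le\eps/3$. The Edgeworth correction is the odd polynomial
\begin{equation}\label{R}
R=\eta_0H(g)+\sum_{i\in I}\frac{H(y_i)}{6\sqrt{\mu_i}}+\frac{\eps g}2\big(|y|^2-d\big)+\eta_*H(z)+\frac12\Big(\eps g+\frac{y_*}{\sqrt{\mu_*}}\Big)(z^2-1).
\end{equation}

\begin{lem}\label{key}
There is $\delta\in(0,1/2]$, depending only on $\alpha$, such that $\Delta\le\delta$ implies
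\begin{equation}\label{Rmom}
\E R(\W)^2\lesssim\Delta^2,\qquad\E\big(R(\Y)-R(\W)\big)^2\lesssim\Delta^4,
\end{equation}
and
\begin{equation}\label{edge}
\sum_{x\in\Z^{d+1}}\Big|P[\K=x]-P[\Y=x]\big(1+R(x)\big)\Big|\lesssim\Delta^{3/2}.
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: moments of $R$.} The partial derivatives of $R$ on $\R^{d+3}$ are
\begin{align*}
\partial_gR&=3\eta_0(g^2-1)+\tfrac12\eps\big(|\xi|^2-d-1-g^2\big),\\
\partial_{y_i}R&=\frac{y_i^2-1}{2\sqrt{\mu_i}}+\eps gy_i+\mathbf 1_{\{i=*\}}\frac{z^2-1}{2\sqrt{\mu_*}},\\
\partial_zR&=3\eta_*(z^2-1)+\big(\eps g+y_*/\sqrt{\mu_*}\big)z .
\end{align*}
Each coordinate of $\xi(\W)$ is a centered Gaussian variable of variance at most $1$, and $|\xi(\W)|^2$ is chi-squared with $d+1$ degrees of freedom. Moving $\xi$ by at most $1$ changes $|\xi|^2$ by at most $2|\xi|+1$. Hence, by \eqref{small},
\[
\E\sup_{|\xi'-\xi(\W)|\le1}|\nabla R(\xi')|^2\lesssim\eta_0^2+\eta_*^2+d\eps^2+\sum_{i\in I}\mu_i^{-1}\lesssim\Delta^2 .
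\]
Since $R$ is odd, $\E R(\W)=0$. The Gaussian Poincar\'e inequality now gives the first bound in \eqref{Rmom}, and \eqref{disp} gives the second.

\emph{Step 2: a typical set.} Define
\[
T=(1+g^2+y_*^2+z^2)^4\Big[\Delta^2+\sum_{i\in I}(\eps^2+\mu_i^{-1})(1+y_i^4)\Big],\qquad T'=\frac{\Delta^2}{\phi(z)} .
\]
By \eqref{small}, \eqref{disp} and the Cauchy--Schwarz inequality, $\E T(\Y)\lesssim\Delta^2$. Also,
\[
\E\min\{1,T'(\Y)\}\le\E T'(\Y)^{3/4}\lesssim\Delta^{3/2}\,\E e^{3(|G|+1)^2/8}\lesssim\Delta^{3/2}.
\]
Let $\mathcal G$ be the set of $x\in\Z^{d+1}$ at which $T\le c_0$, $|R|\le1$ and $T'\le1$. Here $c_0\le1/100$ is a small constant depending only on $\alpha$. Markov's inequality gives
\begin{equation}\label{bad}
P[\Y\notin\mathcal G]\lesssim\Delta^{3/2},\qquad\E\big[(R^2+T+T')(\Y)\,\mathbf 1_{\{\Y\in\mathcal G\}}\big]\lesssim\Delta^{3/2}.
\end{equation}

\emph{Step 3: the ratio on $\mathcal G$.} Fix $x\in\mathcal G$. Put $\gamma=1+\eps g=x_0/\mu_0$ and $\gamma_*=\gamma+y_*/\sqrt{\mu_*}=x_*/\mu_*$. Since $T\le1/100$, we have $|\gamma-1|\le1/10$ and $|x_i-\gamma\mu_i|\le\mu_i/10$ for $i\in I$. So Lemmas \ref{exact}, \ref{stir} and \ref{tail} apply below. We also use that, for $a\in[1/2,2]$,
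\begin{equation}\label{scale}
\begin{aligned}
\log\frac{\phi(t/\sqrt a)}{\sqrt a\,\phi(t)}&=\frac{a-1}2(t^2-1)+O\big((a-1)^2(1+t^2)\big),\\
a^{-1/2}H(t/\sqrt a)&=H(t)+O\big(|a-1|(1+|t|^3)\big).
\end{aligned}
\end{equation}
Let $\Lambda_j$ be the $j$th factor of \eqref{pmf} divided by the $j$th factor of \eqref{dens}. Lemma \ref{stir} gives
\[
\log\Lambda_1=O(n^{-1}+\theta^{-1})=O(T),\qquad\log\Lambda_2=\eta_0H(g)+O(T).
\]
The multinomial factor in \eqref{pmf} equals $\prod_{i\in I}b_{\gamma\mu_i,0}(x_i)/b_{x_0,0}(x_0)$. By Lemma \ref{stir} and \eqref{scale},
\begin{align*}
\log\frac{\sqrt{\mu_i}\,b_{\gamma\mu_i,0}(x_i)}{\phi(y_i)}&=\frac{\eps g}2(y_i^2-1)+\frac{H(y_i)}{6\sqrt{\mu_i}}+O\big((\eps^2g^2+\mu_i^{-1})(1+y_i^4)\big),\\
-\log\big(\sqrt{2\pi\mu_0}\,b_{x_0,0}(x_0)\big)&=\frac{\eps g}2+O\big(\eps^2(1+g^2)\big).
\end{align*}
Since $I$ has $d+1$ elements, $\log\Lambda_3$ is the sum of the second and third terms of \eqref{R}, up to $O(T)$.

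Next, $n-\sum_{r\le d}rx_r=x_*a_*+\tau z$. Lemma \ref{tail} with $k=x_*$ and $w=z/\sqrt{\gamma_*}$ gives
\[
\Lambda_4=\frac{\phi(w)}{\sqrt{\gamma_*}\,\phi(z)}\big(1+\eta_*\gamma_*^{-1/2}H(w)\big)+O(T').
\]
The square of $\eta_*\gamma_*^{-1/2}H(w)$ is $O(T)$, hence at most $1/4$ if $c_0$ is small. Let $R_4$ be the sum of the last two terms of \eqref{R}; then also $R_4^2=O(T)$. By \eqref{scale},
\[
\Lambda_4=e^{R_4+O(T)}+O(T')=e^{R_4+O(T)}\big(1+O(T')\big).
\]
Multiplying the four ratios, we obtain on $\mathcal G$
\begin{equation}\label{lr}
\frac{P[\K=x]}{p_{\W}(x)}=e^{R+O(T)}\big(1+O(T')\big)=1+R+O(R^2+T+T').
\end{equation}

\emph{Step 4: summation.} The ratio \eqref{lr} is bounded on $\mathcal G$. So Lemma \ref{round}(i) and \eqref{bad} show that $\mathcal G$ contributes $O(\Delta^{3/2})$ to \eqref{edge}. By \eqref{Rmom}, \eqref{bad} and Cauchy--Schwarz,
\[
\E\big[(1+|R(\Y)|)\mathbf 1_{\{\Y\notin\mathcal G\}}\big]\lesssim\Delta^{3/2}.
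\]
These two facts give $P[\K\in\mathcal G]=1+\E R(\Y)+O(\Delta^{3/2})$. Moreover $|\E R(\Y)|\lesssim\Delta^2$, by \eqref{Rmom} and $\E R(\W)=0$. Therefore $P[\K\notin\mathcal G]\lesssim\Delta^{3/2}$, and the complement of $\mathcal G$ also contributes $O(\Delta^{3/2})$.
\end{proof}

\subsection{Proof of the local limit theorem \eqref{llt} and of the bound \eqref{upper}}

If $\Delta\le\delta$, Lemma \ref{key} gives
\[
\sum_x\big|P[\K=x]-P[\Y=x]\big|\le\E|R(\Y)|+O(\Delta^{3/2})\lesssim\Delta .
\]
The sum is at most $2$, so it is $O(\Delta)$ for $\Delta>\delta$ as well. For $\Delta\le1$, parts (i) and (iii) of Lemma \ref{round} now give \eqref{llt} and \eqref{upper}. For $\Delta>1$, \eqref{upper} holds because $\rho\le1$.

\subsection{Proof of the lower bound \eqref{lower}}

\subsubsection{Reduction of the problem}

Suppose that a nonzero linear form with integer coefficients has variance $s^2$ at $\W$. At $\K$ it never lies strictly between two consecutive integers. One such slab has probability at least $\Phi(1/(2s))-1/2$ under $\W$. Hence $\rho\gtrsim\min\{1,1/s\}$.

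If $q\ge1/2$, we use the form $x_d$ and take $t=0$ in \eqref{var}; here $\mu_d\lesssim\mu_{d+2}$. If $q<1/2$, we use $h_{d+1}$ and take $t=1$; here $\mu_{d+1+j}\le2^{1-j}\mu_{d+2}$ for $j\ge1$. In both cases we get
\begin{equation}\label{lattice}
\rho\gtrsim\min\Big\{1,\big(\mu_{d+2}+\mu_{d+2}^2/\theta\big)^{-1/2}\Big\}.
\end{equation}

Assume that \eqref{lower} fails for every $c>0$. Then $\rho/\min\{1,\Delta\}\to0$ along some sequence of triples $(n,\theta,d)$. All limits below are along this sequence, and we pass to subsequences freely.

We first show that $\theta\to\infty$ and $\mu_{d+2}\to\infty$. By \eqref{lattice} and $\mu_{d+2}\le\theta L^\alpha$, we have $\theta L^{2\alpha}\to\infty$. If $\theta$ were bounded along a subsequence, then $\alpha>0$ and $L\to\infty$. Formulas \eqref{mean} and \eqref{cov} would give $\Sigma_{00}/\mu_0^2\sim\alpha(1-\alpha)/\theta$. Then $\rho\ge P[W_0<0]$ would stay away from zero, which is impossible. So $\theta\to\infty$, and \eqref{lattice} forces $\mu_{d+2}\to\infty$.

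Next, we may assume that
\begin{equation}\label{contra}
\Delta\to0,\qquad\rho=o(\Delta).
\end{equation}
Indeed, suppose instead that $\Delta$ stays away from zero. Let $d'\le d$ be the least positive integer with $\Delta(n,\theta,d')\ge\sqrt\rho$. The first value and all increments of $j\mapsto\Delta(n,\theta,j)^2$, $1\le j\le d$, are at most $1/\theta+3/\mu_{d+2}$, which tends to zero. Hence $\Delta(n,\theta,d')\to0$. Dropping coordinates cannot increase $\rho$, so $\rho(n,\theta,d')/\Delta(n,\theta,d')\le\sqrt\rho\to0$. We replace $d$ by $d'$.

By \eqref{lattice}, \eqref{contra} and $1/\theta\le\Delta^2$, the quantity $\Delta^2\mu_{d+2}+(\Delta^2\mu_{d+2})^2$ diverges. On the other hand, \eqref{ratio} gives $1/\theta\le L^\alpha/\mu_r$ and $\sum_{r=1}^{d+2}1/\mu_r\le L/\mu_{d+2}$, so that $\Delta^2\mu_{d+2}\le L(1+L^\alpha)$. Thus
\begin{equation}\label{div}
\Delta^2\mu_{d+2}\to\infty,\qquad L\to\infty .
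\end{equation}
In particular $\mu_0/\theta\to\infty$ and $\theta\eps^2\to\alpha$. Put $c_i=1/(\Delta\sqrt{\mu_i})$ for $i\in I$, so that $\sum_ic_i^2\le1$. By \eqref{Delta} and \eqref{div}, we may assume that
\begin{equation}\label{sigma}
\max_ic_i\to0,\qquad\sum_{i\in I}c_i^2\to\sigma^2\in[0,1],\qquad\frac d{\theta\Delta^2}\to1-\sigma^2,
\end{equation}
and that $d$ either is constant or tends to infinity.

\subsubsection{Completing the proof}

From now on $(g,y,z)=\xi(\W)$. Lemmas \ref{round}(ii) and \ref{key}, together with \eqref{disp}, give for regular $\psi$
\[
\E\psi(\K)-\E\psi(\W)=\E[\psi(\W)R(\W)]+O(\Delta^{3/2}).
\]
If $F_1$ and $F_2$ are convex functions of $\xi$, then $\Phi(-F_1)$ and $\Phi(-F_1)\Phi(-F_2)$ are mixtures of indicators of convex sets. For such a $\psi$ the left side is at most $\rho$ in absolute value. If in addition $\psi$ is a bounded multiple of a regular function, \eqref{contra} yields
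\begin{equation}\label{test}
\Delta^{-1}\E[\psi(\W)R(\W)]\to0 .
\end{equation}
We will contradict \eqref{test}.

For a function $p$ on $\R$, let $F_p(y)=\sum_ic_ip(y_i)$. Let $Q(y)=(|y|^2-d)/\sqrt{2d}$. Since $c_*\to0$, \eqref{R} gives, in mean square,
\begin{equation}\label{split}
\Delta^{-1}R=\tfrac16F_H(y)+\nu\,gQ(y)+R_0(g,z)+o(1),
\end{equation}
where
\[
\nu=\frac{\eps\sqrt{d/2}}\Delta\to\sqrt{\frac{\alpha(1-\sigma^2)}2},\qquad
R_0=\Delta^{-1}\Big(\eta_0H(g)+\eta_*H(z)+\frac{\eps g}2(z^2-1)\Big).
\]
The coefficients of $R_0$ are $O(\ell^{-1/2})$. The Poincar\'e inequality gives $\E F_H(y)^2\lesssim\sum_ic_i^2$. All moments of $Q(y)$ are bounded, because $|y|^2=|\xi|^2-g^2-z^2$. Finally,
\[
\Var g=1-\frac{n^2\eps^2}{nL}=1-q\theta\eps^2\to1-\alpha>0 .
\]

We need a coupling that separates $y$ from $(g,z)$. Let $\mathcal V\subset\R^I$ be spanned by the $y$-components of $\mathbf e$ and $\mathbf u$, and let $y^\perp$ be the projection of $y$ onto $\mathcal V^\perp$. Since $\{0\}\times\mathcal V^\perp\times\{0\}\subset\mathcal E$, the vector $y^\perp$ is standard Gaussian on $\mathcal V^\perp$ and independent of $(g,z)$. Add to $y^\perp$ an independent standard Gaussian vector on $\mathcal V$, and call the sum $\zeta$. Then $\zeta$ is standard Gaussian on $\R^I$, it is independent of $(g,z)$, and $y-\zeta\in\mathcal V$. As $\dim\mathcal V\le2$, all moments of $|y-\zeta|$ and of $|y|^2-|\zeta|^2$ are bounded. In particular,
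\begin{equation}\label{Qz}
Q(y)-Q(\zeta)\to0\quad\text{in probability if }d\to\infty .
\end{equation}

\emph{Case $\sigma>0$.} By \eqref{sigma}, $d\to\infty$. Hence $\ell\to\infty$, and $R_0\to0$ in mean square. Define $f$ by $f''(t)=\phi(t-1)$ and $\E f(G)=\E f'(G)=0$. This function is convex, with $f'$ and $f''$ bounded. So \eqref{test} applies to $\psi=\Phi(-F_f(y))$.

Let $p$ be $f$ or $H$. Then $\E p'(G)=0$ and $|p''(t)|\lesssim1+|t|$. Writing $\Pi$ for the projection onto $\mathcal V$, Taylor's formula gives
\[
|F_p(y)-F_p(\zeta)|\lesssim\big|\Pi\big(c_ip'(\zeta_i)\big)_{i\in I}\big|\,|y-\zeta|+\max_ic_i\big(1+|\zeta_i|+|y-\zeta|\big)\,|y-\zeta|^2 .
\]
The projected vector has second moment $O(\max_ic_i^2)$, and $\E\max_i(c_i\zeta_i)^4\le3\sum_ic_i^4\to0$. Thus $F_p(y)-F_p(\zeta)\to0$ in probability.

By the moment bounds and \eqref{Qz}, we may therefore replace $y$ by $\zeta$ when we integrate \eqref{split} against $\psi$. The term $\nu gQ(\zeta)$ then contributes zero, since $g$ is centered and independent of $\zeta$. By Lindeberg's theorem, $(F_H(\zeta),F_f(\zeta))$ converges in law to a centered Gaussian pair $(U_1,U_2)$ with
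\[
\Cov(U_1,U_2)=\sigma^2\,\E[H(G)f(G)]=\sigma^2\int t\,\phi(t)\phi(t-1)\,\mathrm dt>0 .
\]
Gaussian integration by parts now gives
\[
\Delta^{-1}\E[\psi R]\to\tfrac16\E[U_1\Phi(-U_2)]=-\tfrac16\Cov(U_1,U_2)\,\E\phi(U_2)\ne0,
\]
which contradicts \eqref{test}.

\emph{Case $\sigma=0$.} Here $\alpha>0$, because for $\alpha=0$ the bound $\mu_r\le\theta$ would give $\sigma^2\ge1-\sigma^2$. So $\nu\to\sqrt{\alpha/2}>0$, while $F_H(y)\to0$ in mean square.

We claim that, along a subsequence, $(g,z,Q(y))$ converges in law to $(g_\infty,z_\infty,Q_\infty)$, where $Q_\infty$ is nonconstant and independent of $(g_\infty,z_\infty)$. If $d\to\infty$, this follows from \eqref{Qz}, with $Q_\infty$ standard Gaussian. If $d$ is constant, then $\theta\Delta^2\to d$, and the $y$-component of $\mathbf u$ has squared norm at most
\[
\frac1{nL}\sum_{i\in I}a_i^2\mu_i\le\frac{dn+n^2/\mu_*}{nL}\le\frac dL+c_*^2\,\theta\Delta^2\to0 .
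\]
The covariance of $(g,y,z)$ is $\mathrm{Id}-\mathbf e\mathbf e^T-\mathbf u\mathbf u^T$. So $y$ is asymptotically independent of $(g,z)$, and $|y|^2$ is asymptotically chi-squared with $d$ degrees of freedom. This proves the claim.

We may also assume that the coefficients of $R_0$ converge. The function $Q$ is convex, has bounded Hessian, and satisfies $|\nabla Q|^2\lesssim1+|Q|$. Since $\Phi'$ and $\Phi''$ decay rapidly, \eqref{test} applies to $\Phi(-g)\Phi(-Q)$ and to $\Phi(-g)$. By linearity it applies to
\[
\psi=\Phi(-g)\big(\Phi(-Q(y))-\E\Phi(-Q_\infty)\big).
\]
In the limit, $R_0$ contributes zero by independence. Hence
\[
\Delta^{-1}\E[\psi R]\to\sqrt{\alpha/2}\;\E[g_\infty\Phi(-g_\infty)]\,\Cov\big(Q_\infty,\Phi(-Q_\infty)\big).
\]
The last two factors are strictly negative, since $g_\infty\sim\mathcal N(0,1-\alpha)$ and $Q_\infty$ is nonconstant. This again contradicts \eqref{test}, and \eqref{lower} is proved. \qed

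\appendix
\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Details on the proof of Lemma \ref{round}}\label{appround}

We work in the coordinates $h$, so that $\Y$ is the coordinatewise rounding of $\W$. By \eqref{dom} we may write $\W=\W'+(s_rG_r)_r$, where the $G_r$ are independent standard Gaussian variables, independent of $\W'$. Given $\W'$, let $p_r$ be the density of the $r$th coordinate of $\W$, and $\hat p_r$ the probability mass function of its rounding. Then $\int|p_r'|\le s_r^{-1}$ and $\int|p_r''|\le2s_r^{-2}$. We use the midpoint estimate
\begin{equation}\label{mid}
\Big|f(j)-\int_{j-1/2}^{j+1/2}f\Big|\le\frac18\int_{j-1/2}^{j+1/2}|f''| .
\end{equation}

\emph{Proof of (i).} By \eqref{mid}, $\sum_{j\in\Z}|p_r(j)-\hat p_r(j)|\le s_r^{-2}$. So the $\ell^1$ distance on $\Z^{d+1}$ between the two tensor products is at most $\prod_r(1+s_r^{-2})-1\le e^{16\Delta^2}-1\lesssim\Delta^2$. Averaging over $\W'$ proves (i).

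\emph{Proof of (ii).} Condition on $\W'$ and round the coordinates one at a time. Let $\chi$ be $\psi$ viewed as a function of the $r$th coordinate, with the others fixed. By \eqref{disp}, $|\chi^{(k)}|\le s_r^{-k}$ for $k=0,1,2$. Applying \eqref{mid} to $p_r$ and to $\chi p_r$ gives
\[
\Big|\sum_j\chi(j)\hat p_r(j)-\int\chi p_r\Big|\lesssim s_r^{-2}.
\]
Summing over $r$ proves (ii).

\emph{Proof of (iii).} Let $w\in\{-1,1\}^{d+1}$. By convexity, each progression $x+\Z w$ contains at most one point $x'$ with $x'\in A$ and $x'+w\notin A$. The mass of this point under $\Y$ is at most half the sum of the absolute differences of consecutive masses along the progression. Rounding commutes with integer shifts. So, with $d_{TV}$ the total variation distance, \eqref{disp} gives
\begin{equation}\label{shift}
P[\Y\in A,\ \Y+w\notin A]\le d_{TV}(\Y,\Y+w)\le d_{TV}(\W,\W+w)\le\Big(\sum_rs_r^{-2}\Big)^{1/2}\le4\Delta .
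\end{equation}

We pass to fractional shifts. Fix $t\in[-1/2,1/2]^{d+1}$. Let $\mathbf Z$ be independent of $\Y$, with independent coordinates in $\{-1,1\}$ and mean $t$. These coordinates have variances at least $3/4$, and $|Z_r-t_r|\le3/2$. Hence, for $a\ne0$, the centered variable $X=\langle a,\mathbf Z-t\rangle$ satisfies $\E X^4\le3(\E X^2)^2$. By H\"older's inequality $(\E|X|)^2\ge\E X^2/3$, and therefore
\[
P[X>0]\ge\frac{(\E X_+)^2}{\E X^2}\ge\frac1{12}.
\]
If $x+t\notin A$, there is $a\neq0$ with $\langle a,x'\rangle\le\langle a,x+t\rangle$ for all $x'\in A$. Then $P[x+\mathbf Z\notin A]\ge1/12$. Together with \eqref{shift}, this gives
\[
P[\Y\in A,\ \Y+t\notin A]\le12\,P[\Y\in A,\ \Y+\mathbf Z\notin A]\le48\Delta .
\]
The same bound for the set $A-t$ and the shift $-t$ reads $P[\Y+t\in A,\ \Y\notin A]\le48\Delta$. So, if $\mathbf U$ is independent of $\Y$ and uniform on $[-1/2,1/2]^{d+1}$,
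\[
\big|P[\Y\in A]-P[\Y+\mathbf U\in A]\big|\le48\Delta .
\]

It remains to compare $\Y+\mathbf U$ with $\W$. Let $p$ be the density of $\W$. The density $\bar p$ of $\Y+\mathbf U$ is the average of $p$ over each unit cube $\mathcal C$ centered at a lattice point. Cauchy--Schwarz and the Poincar\'e inequality on $\mathcal C$ give
\[
\int|p-\bar p|\le2\Big(\sum_{\mathcal C}\iint_{\mathcal C\times\mathcal C}\big(\sqrt{p(x)}-\sqrt{p(x')}\big)^2\,\mathrm dx\,\mathrm dx'\Big)^{1/2}\lesssim\Big(\int|\nabla\sqrt p|^2\Big)^{1/2}.
\]
The last integral is one quarter of the trace of the inverse covariance matrix. By \eqref{dom} it is at most $4\Delta^2$. This proves (iii). \qed

\subsection{Details on the proof of Lemma \ref{stir}}\label{appstir}

Let $V(x)=x+\kappa x^2$. Stirling's formula for $\log\Gamma(x)$ has remainder at most $1/(12x)$ for every $x>0$. It gives
\[
b_{\mu,\kappa}(k)=\frac{\exp\{-D(k)+O(k^{-1}+\kappa)\}}{\sqrt{2\pi V(k)}},\qquad
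D(k)=k\log\frac k\mu-\Big(k+\frac1\kappa\Big)\log\frac{1+\kappa k}{1+\kappa\mu},
\]
with $D(k)=k\log(k/\mu)-k+\mu$ when $\kappa=0$. In both cases $D(\mu)=D'(\mu)=0$ and $D''=1/V$. On $[\mu/2,3\mu/2]$ we have $V\asymp s^2$, $V'\lesssim s^2/\mu$ and $V''\lesssim s^2/\mu^2$. Taylor's formula then gives
\[
D(k)=\frac{t^2}2-\frac{V'(\mu)}{6s}t^3+O\Big(\frac{s^2}{\mu^2}t^4\Big),\qquad
\frac12\log\frac{V(k)}{s^2}=\frac{V'(\mu)}{2s}t+O\Big(\frac{s^2}{\mu^2}t^2\Big).
\]
Since $s^2/\mu^2=\mu^{-1}+\kappa$, the lemma follows. \qed

\subsection{Details on the proof of Lemma \ref{tail}}\label{apptail}

The law of $J$ varies with $n$, $\theta$ and $d$, so the point is uniformity. The role of the number of summands is played by
\[
B=\theta q^{d+2}\Big(\frac L{L+d}\Big)^{1+\alpha}.
\]
By \eqref{ratio},
\begin{equation}\label{Bmu}
\mu_{d+1+j}\asymp\frac BL\Big(\frac{L+d}{j+d}\Big)^{1+\alpha}q^{j-1},\qquad j\ge1 .
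\end{equation}
If $L\ge\max\{d,2\}$, then $q^{d+2}\ge(1-1/L)^{2L}\ge1/16$, so $B\asymp\theta$. Otherwise $L\le2d$, and \eqref{Bmu} gives $B\asymp L\mu_{d+2}$. In both cases
\begin{equation}\label{lB}
\ell/B\lesssim\Delta^2 .
\end{equation}
In particular, $B$ is large when $\Delta$ is small. Since $q^{L-1}\ge1/e$, \eqref{Bmu} also gives
\begin{equation}\label{two}
\mu_{d+1+j}\lesssim\frac BL\Big(1+\frac{L^2}{j^2}\Big)q^{j-1}\quad(j\ge1),\qquad
\mu_{d+1+j}\gtrsim\frac B{j+\ell}\ge\frac B{2L}\quad(1\le j\le L).
\end{equation}
Let $J'=J-d-1$. Using $\sum_{j\ge1}j^pq^{j-1}\le p!\,L^{p+1}$, we deduce from \eqref{two} that
\begin{equation}\label{Jmom}
\mu_*\gtrsim B,\qquad\mu_*\E[J'^p]\asymp BL^p\quad(p=2,3,4).
\end{equation}

\emph{A mixture of geometric laws.} The weight $w_r$ is a constant multiple of $\int_0^1x^{r-1-\alpha}(1-x)^\alpha\,\mathrm dx$. So there is a random $X\in(0,1)$ with $P[J'=j\mid X]=(1-X)X^j$ for $j\ge0$. Given $X$, the variance of $J'$ is $v_X=X/(1-X)^2$, and its second moment is at most $2v_X$. Hence $\E J'^2/2\le v\le\E J'^2$. For $k\asymp\mu_*$, \eqref{Jmom} now yields
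\begin{equation}\label{lyap}
kv\asymp BL^2,\qquad\frac{k\,\E|J-a_*|^p}{(kv)^{p/2}}\lesssim B^{1-p/2}\quad(p=3,4).
\end{equation}
In particular $\eta_*^2\lesssim1/B\lesssim\Delta^2/\ell$.

Let $\chi(\omega)=\E e^{\mathrm i\omega(J-a_*)}$ for $|\omega|\le\pi$. Conditioning on $X$ gives $|\chi(\omega)|\le\E(1+4v_X\sin^2(\omega/2))^{-1/2}$. By Jensen's inequality,
\[
1-|\chi(\omega)|\gtrsim\E\min\{1,\omega^2v_X\}\gtrsim\E\min\{1,\omega^2J'^2\}.
\]
So, for $k\ge\mu_*/2$,
\begin{equation}\label{Psi}
|\chi(\omega)|^k\le e^{-c\Psi(\omega)},\qquad\Psi(\omega)=\sum_{j\ge1}\mu_{d+1+j}\min\{1,\omega^2j^2\}.
\end{equation}

\emph{High frequencies.} Let $1/L\le|\omega|\le\pi$. The lower bounds in \eqref{two} give both $\Psi(\omega)\gtrsim B$ and
\[
\Psi(\omega)\gtrsim B\sum_{1/|\omega|\le j\le L}\frac1{j+\ell}\ge B\log\frac L{|\omega|^{-1}+2\ell}.
\]
For large $B$ it follows that $|\chi(\omega)|^k\le e^{-cB}(|\omega|^{-1}+2\ell)^2/L^2$. Since $1\le\ell\le L$,
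\begin{equation}\label{high}
\sqrt{kv}\int_{1/L\le|\omega|\le\pi}|\chi(\omega)|^k\,\mathrm d\omega\lesssim L\sqrt B\,e^{-cB}\,\frac{L+\ell^2}{L^2}\lesssim\frac\ell B\lesssim\Delta^2 .
\end{equation}

\emph{Low frequencies.} Let $|\omega|\le1/L$ and $t=\omega\sqrt{kv}$. By \eqref{two}, $\Psi(\omega)\gtrsim BL^2\omega^2\asymp t^2$, so $|\chi(\omega)|^k\le e^{-ct^2}$. Put $\eta=\eta_*\sqrt{\mu_*/k}=O(B^{-1/2})$. By \eqref{lyap},
\[
k(\chi(\omega)-1)=-\frac{t^2}2+\eta(\mathrm it)^3+O\Big(\frac{t^4}B\Big),\qquad|\chi(\omega)-1|\le\frac{t^2}{2k}.
\]
As $k\gtrsim B$, for $|t|\le B^{1/6}$ and large $B$ the same expansion holds for $k\log\chi(\omega)$. In this range $\eta t^3$ and $t^4/B$ are bounded, so
\[
\chi(\omega)^k=e^{-t^2/2}\Big(1+\eta(\mathrm it)^3+O\Big(\frac{t^4+t^6}B\Big)\Big).
\]
Over $|t|>B^{1/6}$, both $e^{-ct^2}$ and $e^{-t^2/2}(1+|\eta t^3|)$ have integral $O(1/B)$. Combining these estimates with \eqref{high}, Fourier inversion gives
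\[
\sqrt{kv}\,P[S_k=m]=\frac1{2\pi}\int_{\R}e^{-\mathrm itw-t^2/2}\big(1+\eta(\mathrm it)^3\big)\,\mathrm dt+O(\Delta^2)=\phi(w)\big(1+\eta H(w)\big)+O(\Delta^2),
\]
uniformly in $m$. \qed

\subsection{Details on the proofs of \eqref{order} and of the corollaries}\label{appcor}

By \eqref{ratio}, $\sum_{r=1}^{d+2}1/\mu_r\le\min\{d+2,L\}/\mu_{d+2}$. Conversely, for integers $0\le j\le(\ell-1)/2$ we have $q^{-j}\le e$ and $d+2-j\ge(d+2)/2$, so $\mu_{d+2-j}\lesssim\mu_{d+2}$. Hence the sum has order $\ell/\mu_{d+2}$, and \eqref{order} follows from \eqref{ratio}.

We use the following elementary fact. If $N\to\infty$ and $x=x_N>0$, then
\begin{equation}\label{thr}
x^{1+\alpha}e^x=o(N)\iff x-\log N+(1+\alpha)\log\log N\to-\infty .
\end{equation}
Indeed, $x^{1+\alpha}e^x$ is increasing, is asymptotic to $N$ at $x=\log N-(1+\alpha)\log\log N$, and shrinks by a factor of at least $e^t$ when $x$ is lowered by $t$.

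For Corollary \ref{cor1}, $L$ is constant and $q=1/(1+\lambda)$. So \eqref{order} gives $\Delta^2\asymp d^{1+\alpha}(1+\lambda)^d/n$, with constants depending also on $\lambda$. Apply Theorem \ref{main}, and then \eqref{thr} with $x=d\log(1+\lambda)$.

For Corollary \ref{cor2}, constants may depend also on $d$. Formula \eqref{order} gives $\Delta^2\asymp1/\theta$ when $\theta\le n$, and $\Delta^2\asymp\theta^{d+1}/n^{d+2}$ when $\theta\ge n$. In each case this is the larger of the two terms in the statement. The distance $\rho$ is invariant under affine bijections. In fixed dimension, convergence in law to a standard Gaussian vector is equivalent to uniform convergence over convex Borel sets \cite{Rao62}. This gives the last assertion.

For Corollary \ref{cor3}, $L\asymp n^{1-\beta}$. With $x=d\log(1+n^{\beta-1})\asymp d/L$, \eqref{order} becomes
\[
\Delta^2\asymp\frac d{n^\beta}+\frac{d^{2+\alpha}}{n^{\alpha+\beta-\alpha\beta}}\quad(d\le L),\qquad\quad
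\Delta^2\asymp\frac{x^{1+\alpha}e^x}{n^{3\beta-2}}\quad(d\ge L).
\]
If $\beta\le2/3$, the second expression stays away from zero, and the first tends to zero only for $d=o(L)$. So the condition is that both terms of the first expression vanish. The restriction $d=o(n^\beta)$ is the stronger one exactly when $\beta\le\alpha/(1+2\alpha)$. If $\beta>2/3$, then $\Delta\to0$ throughout $d\le L$, where the stated condition also holds. For $d\ge L$, apply \eqref{thr} with $N=n^{3\beta-2}$. \qed

\end{document}
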